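# When Admissible Heuristics Beat Consistent Ones for the Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dijkstra-Steiner algorithm (DS) finds minimum Steiner trees by dynamic programming over subsets of the $k$ terminals, guided by a consistent heuristic. Its extension DS\* accepts every admissible heuristic. We ask whether this freedom is worth more than a polynomial factor when heuristics must be cheap to evaluate.

For heuristics given as circuits, we show that the answer depends exactly on whether propositional sequence interpolants have polynomial size. If they do, then without pruning DS matches the iteration count of DS\*, using a consistent heuristic whose size is polynomial in the instance and in that count. If they do not, there are instances on which DS\* needs at most $4k$ iterations, while DS needs $2^{k-o(k)}$ with every consistent heuristic of polynomial size. The second case holds if one-way functions secure against circuits exist.

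We then examine which solving techniques cause the gap. Bounds proved by dual ascent, Chvátal-Gomory cuts, and branching in the plain directed cut formulation always extend to consistent heuristics at polynomial cost. A generic polynomial-time local reduction procedure, in contrast, yields the exponential gap unless extended resolution has feasible interpolation.

## 1 Introduction

In the *minimum Steiner tree problem (STP)*, we are given a graph with edge costs and seek a cheapest tree containing $k$ specified *terminals*. The Dreyfus-Wagner algorithm [5] solves it by computing a tree for every vertex and every subset of the terminals. Hougardy, Silvanus, and Vygen [14] turned this computation into a best-first search, the Dijkstra-Steiner algorithm (DS). Its heuristic must be *consistent*, that is, satisfy a triangle inequality. Fichte, Hecher, and Schidler [9] introduced DS\*, for which any lower bound, or *admissible* heuristic, suffices. They report large practical gains from using Wong's dual ascent [25].

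These results leave open whether admissible heuristics are inherently more powerful. The exact remaining cost is consistent and dominates every lower bound, so the question concerns computational effort. Could every efficient admissible heuristic be replaced by an efficient consistent one that guides the search equally well? A negative answer has to rule out all efficient consistent heuristics, including those that have an optimal tree built in.

**Contributions.** We show that this question is equivalent to one about interpolation in propositional logic. Let SI be the statement that every unsatisfiable chain of formulas has a sequence interpolant of polynomial size (Definition 3).

1. *A dichotomy (Theorem 15).* If SI holds, consistent heuristics match admissible ones in search without pruning, at a circuit size polynomial in the instance and the iteration count. If SI fails, there are sparse instances on which DS\* needs at most $4k$ iterations and DS needs at least $2^{k-\sqrt k-1}$ with every consistent heuristic of polynomial size. The separation holds for every root and every tie-breaking, with or without the pruning of [9, 14].
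2. *Polynomial-time heuristics (Theorem 16).* The same separation holds for polynomial-time heuristics, on infinitely many instances, if two disjoint NP sets cannot be separated in P.
3. *Linear programming does not cause the gap (Theorem 18).* Every bound proved by branch-and-cut in the plain directed cut formulation extends to a consistent heuristic of size polynomial in the instance and the proof. This covers dual ascent and needs no complexity assumption.
4. *Local reductions do (Theorem 22).* Unless extended resolution has feasible interpolation, the separation is achieved by one generic heuristic, based on exchange arguments for a constant number of edges.

The separation is essentially as large as possible, since DS never needs more than $2^{k-1}|V|$ iterations. It requires only superpolynomial hardness assumptions.

**Heuristics and their consistency.** Martelli [18] showed that inconsistency can slow A\* down exponentially, and Felner et al. [8] showed that it often helps in practice. Helmert et al. [13, Appendix E] proved that a search with black-box access to an admissible heuristic cannot compete with the consistent heuristic derived from it. Eden, Indyk, and Xu [6] proved lower bounds for norm and labeling heuristics. Eriksson, Röger, and Helmert [7] studied inductive sets as certificates in planning. We know of no earlier lower bound against all polynomial-size consistent heuristics on instances that an efficient admissible heuristic makes easy.

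**Interpolation and reductions.** Sequence interpolants come from program verification [19]. The study of interpolant size goes back to Mundici [20] and, for proof systems, Krajíček [16]. Our networks refine Karp's reduction from exact cover [15]. Re-evaluating a cutting-plane proof on new right-hand sides is classical [1, 23], and our treatment of branching resembles the simulation of Fleming et al. [10]. Our local reductions are modeled on extended and conflict-based reduction tests [22, 24]. That exchange arguments can introduce extension variables is known from proof logging [2].

## 2 Preliminaries

We write $[\varphi]$ for 1 if $\varphi$ holds and 0 otherwise.

**Networks and Steiner Trees.** A *network* $N=(V,E,\sigma)$ is a connected undirected graph with positive integer edge costs. We write $c(F)$ for the cost of a sub-graph and $d(u,v)$ for distances. An instance $\mathcal I=(N,R)$ has $k=|R|\ge2$ terminals and encoding length $|\mathcal I|$. An *SMT* is a cheapest tree containing $R$, and $\mathrm{csmt}(\mathcal I)$ is its cost. For $I\subseteq V$, let $l^*(u,I)$ be the cost of a cheapest tree containing $I\cup\{u\}$.

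**The DS and DS\* algorithms.** Fix a root $r\in R$. A *heuristic* assigns a non-negative integer $h(u,I)$ to all $u\in V$ and $\{r\}\subseteq I\subseteq R$.

**Definition 1** ([9, 14]). A heuristic is *admissible* if $h(u,I)\le l^*(u,I)$ always holds. It is *consistent* if $h(r,\{r\})=0$ and

$$h(u,I)\le h(v,I')+l^*\bigl(v,(I\setminus I')\cup\{u\}\bigr)\tag{1}$$

for all $u,v\in V$ and $\{r\}\subseteq I'\subseteq I\subseteq R$.

Taking $v=r$ and $I'=\{r\}$ shows that consistent heuristics are admissible. A maximum of consistent heuristics is consistent. The *size* of a heuristic is that of a smallest Boolean circuit computing it. The circuit may depend arbitrarily on the instance and the root, so precomputation is free.

DS\* works on *tuples* $(u,J)$ with $\emptyset\ne J\subseteq R\setminus\{r\}$. Each has a tentative cost $l(u,J)$ and a *key* $l(u,J)+h(u,R\setminus J)$. Initially, the tuples $(t,\{t\})$ have cost 0 and form the queue, and all other costs are infinite. An iteration removes a tuple $(u,J)$ of minimum key and *expands* it:

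- It offers the cost $l(u,J)+\sigma(\{u,v\})$ to $(v,J)$, for each neighbor $v$ of $u$.
- It offers the cost $l(u,J)+l(u,J')$ to $(u,J\cup J')$, for each previously expanded $(u,J')$ with $J\cap J'=\emptyset$.

A tuple that is offered less than its tentative cost adopts the offer and enters the queue. The run ends when the *goal* $(r,R\setminus\{r\})$ is removed. We always have $l\ge l^*$. For admissible $h$, the goal is removed with cost $\mathrm{csmt}(\mathcal I)$ [9].

*Pruning* may keep an updated tuple $(v,J)$ out of the queue in two cases [9, 14]: its key exceeds $\mathrm{csmt}(\mathcal I)$, or some sub-graph cheaper than $l(v,J)$ connects each terminal in $J$ to a terminal outside $J$. We write $\mathrm{it}(h)$ for the number of iterations without pruning, maximized over all ways of breaking ties.

**Proposition 2** (cf. [14]). *If $h$ is consistent, then the removed keys never decrease and no expanded tuple is ever improved, with or without pruning.*

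*Proof.* By (1) and $l\ge l^*$, every offer yields a key at least as large as the one just removed. An improvement of an expanded tuple would yield a smaller key. ∎

DS differs from DS\* only in ignoring offers to expanded tuples. Thus DS is DS\* run with a consistent heuristic.

**Chains and Interpolants.**

**Definition 3.** A *chain* $\Gamma$ is a sequence of non-empty 3-CNF formulas $C_j(x_{j-1},y_j,x_j)$ for $1\le j\le L$. The $x_j$ and $y_j$ are disjoint blocks of variables, and $x_0$ and $x_L$ are empty. The chain is *unsatisfiable* if the conjunction of its formulas is. A *sequence interpolant* consists of circuits $P_j(x_j)$ with $P_0=1$, $P_L=0$, and

$$P_{j-1}(x_{j-1})\wedge C_j(x_{j-1},y_j,x_j)\ \Longrightarrow\ P_j(x_j)\qquad(1\le j\le L).\tag{2}$$

**SI** is the statement that every unsatisfiable chain has a sequence interpolant of total size polynomial in its length $|\Gamma|$.

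**Example 4.** The chain $C_1=(x)$, $C_2=(\neg x)$ has the interpolant $P_1(x)=x$. More generally, two disjoint sets in NP or NP/poly give, for each input length, an unsatisfiable chain with $L=2$. Here $x_1$ is the input, and $y_1,y_2$ hold the witnesses and their verification. Any $P_1$ accepts the first set and rejects the second.

**Proposition 5.** *SI holds if $\mathrm{NP}\subseteq\mathrm{P/poly}$. It fails if $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$ [20], or if there are one-way functions secure against polynomial-size circuits.*

*Proof.* For the first claim, let $P_j(x_j)$ say that $x_j$ extends to a model of $C_1\wedge\dots\wedge C_j$. The second follows from Example 4. For the third, take a pseudorandom generator $f$ from $n$ to $3n$ bits [12]. As in [21], fix a string $z$ that is not of the form $f(a)\oplus f(b)$. The image of $f$ and its shift by $z$ are disjoint, and a circuit separating them would break the generator. ∎

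## 3 Comparing Admissibility and Consistency

We first turn a chain into an instance whose SMT is known. A consistent heuristic that searches this instance quickly must nevertheless compute an interpolant. Afterwards, we prove the converse.

### 3.1 From chains to networks

**Definition 6.** A family $\mathcal S$ of non-empty subsets of a $k$-element set $R$ *encodes* a chain $\Gamma$ if $L\le k$ and the following hold.

- **(S1)** Members have at most five elements, each element lies in $O(1)$ members, and $R$ is not a disjoint union of members.
- **(S2)** There is a set $D$ of at least $k-\sqrt k$ *padding* elements. The only member containing a padding element is its singleton.
- **(S3)** For $0\le j\le L$ and each assignment $x$ to $x_j$, there is a polynomial-time computable set $U_j(x)\subseteq R$. The set $U_0$ contains $D$ and is a disjoint union of members, and $U_L=R$. Whenever $C_j(x,y,x')$ is true, $U_j(x')$ is a disjoint union of $U_{j-1}(x)$ and members.

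**Lemma 7.** *An encoding of any unsatisfiable chain can be constructed in polynomial time.*

*Proof.* We build a directed graph of *nodes* and *wires*, arranged in $L$ layers. Each node permits certain 0/1 assignments to its wires.

Layer $j$ has a node for each clause of $C_j$, which permits the satisfying assignments. It also has an *equality node* for each occurrence of a variable in $C_j$, with a wire to that clause. A variable of $x_{j-1},y_j,x_j$ that does not occur in $C_j$ gets one equality node without such a wire. Equality nodes permit the two constant assignments. We join the equality nodes of each variable by a directed path, ordered by layer. The only wires between layers are then one from layer $j$ to layer $j+1$ for each variable of $x_j$.

Create an element for each node $q$ and two elements $\omega^0,\omega^1$ for each wire $\omega$. For each assignment $a$ permitted at $q$, create the member

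$$\{q\}\cup\{\omega^{a(\omega)}\mid\omega\text{ leaves }q\}\cup\{\omega^{1-a(\omega)}\mid\omega\text{ enters }q\}.$$

A partition into members selects one assignment per node, and the two ends of each wire must agree. This would satisfy $\Gamma$, so no partition exists.

If there are $k_0$ elements so far, add $k_0^2$ padding elements and their singletons. Let $U_j(x)$ consist of $D$, the nodes of the first $j$ layers, both elements of each wire between these nodes, and $\omega^{x(\omega)}$ for each wire from layer $j$ to layer $j+1$. A model of $C_j$ selects one member for each node of layer $j$, and these members establish (S3). ∎

**Example 8.** The first chain of Example 4 has clause nodes $q_1,q_2$, equality nodes $p_1,p_2$, and wires $\alpha=(p_1,q_1)$, $\omega=(p_1,p_2)$, $\beta=(p_2,q_2)$. Apart from padding, the members are $\{q_1,\alpha^0\}$, $\{q_2,\beta^1\}$, and, for $a\in\{0,1\}$, the sets $\{p_1,\alpha^a,\omega^a\}$ and $\{p_2,\omega^{1-a},\beta^a\}$. Covering $q_1$ forces $a=1$ at $p_1$, and covering $q_2$ forces $a=0$ at $p_2$. These two members overlap in $\omega^1$.

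Given an encoding, write $R=\{t_1,\dots,t_k\}$ with $t_k\in D$. The *network of the encoding* has the terminals $R$, a *hub* $o$, a vertex $v_S$ for each member $S$, and vertices $s_1,\dots,s_{k-1}$. Members other than padding singletons may be *marked*, which we need only in the appendix. Put $B=2k^2$ and $\pi=H+B$, where $H$ is $kB+1$ plus the total cost of the edges between non-terminals.

| Edge | Range | Cost |
|---|---|---|
| $\{t,v_S\}$ | $t\in S\in\mathcal S$ | $H$ |
| $\{v_S,o\}$ | $S\in\mathcal S$ | $B\lvert S\rvert-[S\text{ is marked}]$ |
| *leg* $\{t_i,s_i\}$ | $i<k$ | $\pi-k$ |
| *spine* edge $\{s_i,s_{i+1}\}$ | $i<k-1$ | $1$ |
| *bridge* $\{s_{k-1},o\}$ | | $k^2$ |

There are $O(k)$ edges, with costs in $O(k^3)$. Let $T^*$ consist of the legs, the spine, the bridge, and the path $o,v_{\{t_k\}},t_k$. It has $2k$ edges and costs $\pi k+2k-2$. Intuitively, a partition of $R$ into members would give a tree of cost at most $\pi k$, and a useful heuristic has to exclude such a tree.

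**Lemma 9.** *$T^*$ is the unique SMT.*

*Proof.* No edge joins two terminals, and any two non-terminals are connected by a path of cost less than $H$. Every SMT $T$ has three properties.

**(E1)** *Each terminal has exactly one edge in $T$.* If it had two, one could be replaced by such a path.

**(E2)** *$T$ contains all edges at $v_S$ or none.* Suppose it contains $j$ edges from $v_S$ to terminals. If $j\ge1$, it also contains $\{v_S,o\}$, since otherwise these edges form a component that misses a terminal. Now suppose that it contains $\{v_S,o\}$ and $j<|S|$. Deleting the edges at $v_S$ saves at least $j\pi+B-1$. If $j\ge1$, we reconnect the $j$ terminals by their legs, the spine, and the bridge, for less than $j\pi+k+k^2$. In both cases the result is cheaper than $T$.

We call $S$ *used* if $T$ contains the edges at $v_S$.

**(E3)** *If $T$ contains a leg, no member other than $\{t_k\}$ is used.* Deleting the edges at $v_S$ saves at least $\pi|S|-1$. The legs of $S$ and the spine reconnect its terminals for at most $\pi|S|-2$.

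If $T$ had no leg, the used members would partition $R$. So $T$ has a leg, and (E3) gives $T\subseteq T^*$. All leaves of $T^*$ are terminals, hence $T=T^*$. ∎

### 3.2 An admissible heuristic

An admissible heuristic can exploit a known solution directly.

**Lemma 10.** *Suppose an instance has a unique SMT $T$, with maximum degree at most three and leaf set $R$. For every root, there is an admissible heuristic $h_T$, computable in polynomial time from the instance and $T$, with which DS\* needs at most $2|E(T)|$ iterations under any tie-breaking and pruning.*

*Proof.* Root $T$ at $r$. For $u\ne r$, let $T_u$ be the subtree at $u$ and $R_u$ its terminals. Call the tuples $(u,R_u)$ and $(\mathrm{parent}(u),R_u)$ *good*. There are at most $2|E(T)|$ of them. Every tuple satisfies

$$l^*(v,J)+l^*(v,R\setminus J)\ge c(T)+[(v,J)\text{ is not good}].\tag{3}$$

Indeed, the two trees on the left together connect $R$. If their costs sum to $c(T)$, they are edge-disjoint with union $T$ and meet only in $v$. Each vertex has at most two children and terminals are leaves, so $(v,J)$ is then good.

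Let $g(v,J)$ be the minimum of $c(T_u)+d(u,v)$ over all $u\ne r$ with $R_u=J$, or $\infty$ if there is no such $u$. Then $g\ge l^*$, with equality on good tuples. Define

$$h_T(v,R\setminus J)=\max\bigl\{0,\ c(T)-g(v,J)+[(v,J)\text{ is not good}]\bigr\}.$$

This is admissible by (3).

We show by induction that only good tuples with optimal costs are expanded. Every offer made by such tuples to $(v,J)$ is at least $g(v,J)$. It therefore yields a key above $c(T)$, unless $(v,J)$ is good and the cost is optimal. In that case the key is $c(T)$, and pruning does not apply because $T$ is minimal. A lowest unexpanded good tuple is thus always in the queue with key $c(T)$, which completes the induction. A tuple expanded with optimal cost never re-enters the queue. ∎

### 3.3 From consistent heuristics to interpolants

**Lemma 11.** *Consider the network of an encoding of $\Gamma$, any root $r$, and any consistent heuristic $h$. There are predicates $P_0,\dots,P_L$, computable in polynomial time with calls to $h$, such that:*

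1. *If $P_0=1$, they form a sequence interpolant for $\Gamma$.*
2. *If $P_0=0$, DS needs at least $2^{k-\sqrt k-1}$ iterations under any tie-breaking and pruning.*

*Proof.* Call $I\subseteq R$ *expensive* if $r\in I$ and $h(o,I)>\pi|I|$. Every member $S$ has $l^*(o,S)\le\pi|S|$. This has two consequences.

- (a) No member is expensive, since $h$ is admissible.
- (b) If $I$ is expensive and $S\subseteq I\setminus\{r\}$ is a member, then $I\setminus S$ is expensive. This is (1) with $u=v=o$.

Define $P_j(x)=1$ if and only if $(R\setminus U_j(x))\cup S$ is expensive for $S=\emptyset$ or for some member $S\subseteq U_j(x)$. By (a), $P_L=0$.

Suppose $P_{j-1}(x)=1$ and $C_j(x,y,x')$ is true. By (S3), the expensive set that witnesses $P_{j-1}(x)$ is a disjoint union of $R\setminus U_j(x')$ and members. At most one of these members contains $r$. Removing the others by (b) shows $P_j(x')=1$. This proves (2) and the first claim.

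Now let $P_0=0$ and $J\subseteq D\setminus\{r\}$. The set $R\setminus J$ is a disjoint union of $R\setminus U_0$ and members. If it were expensive, the same removal would give $P_0=1$. Hence

$$\pi|J|+h(o,R\setminus J)\le\pi k<\mathrm{csmt}(\mathcal I).\tag{4}$$

Consider the tuples $(t,\{t\})$ and $(v_{\{t\}},\{t\})$ for $t\in D\setminus\{r\}$, and $(o,J)$ for non-empty $J\subseteq D\setminus\{r\}$. Give them the *target costs* $0$, $H$, and $\pi|J|$, respectively. At or below its target cost, each has key at most $\pi k$, by (4) and (1).

At these costs, neither pruning rule applies. For the second rule, a sub-graph connecting $J$ to terminals outside $J$ touches at least $|J|+1$ terminals. It therefore costs at least $(|J|+1)H>\pi|J|$.

Each of these tuples is initial or is offered its target cost by earlier ones. The key of the goal is never below $\mathrm{csmt}(\mathcal I)$. By induction, all of them are expanded at or below their target costs before the goal. The hub tuples and the goal account for $2^{|D\setminus\{r\}|}$ iterations. ∎

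In the second case, DS also combines every disjoint pair of these hub tuples, which takes $3^{k-o(k)}$ steps.

### 3.4 From interpolants to consistent heuristics

**Lemma 12.** *Assume SI. For every instance, root, pair $(u_0,I_0)$ with $r\in I_0\subseteq R$, and integer $\beta\le l^*(u_0,I_0)$, some consistent heuristic $h$ of size polynomial in $|\mathcal I|$ has $h(u_0,I_0)\ge\beta$.*

*Proof.* We may assume $\beta\ge1$. A *claim* is a triple $(u,I,\gamma)$ with $r\in I\subseteq R$ and an integer $0\le\gamma<\beta$. It is *true* if $l^*(u,I)>\gamma$. It *implies* the claim $(v,I',\gamma')$ if

$$I'\subseteq I\quad\text{and}\quad\gamma'+l^*\bigl(v,(I\setminus I')\cup\{u\}\bigr)\le\gamma.$$

This relation is reflexive, lies in NP, and preserves truth.

Form a chain in which $x_1,\dots,x_{k+1}$ encode claims. Its formulas state that $x_1=(u_0,I_0,\beta-1)$, that each claim implies the next, and that $x_{k+1}=(r,\{r\},0)$. The first claim is true and the last is false, so the chain is unsatisfiable. By SI, it has an interpolant of polynomial size. By reflexivity, a claim accepted by $P_j$ is accepted by $P_{j+1},\dots,P_{k+1}$.

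Call $(u,I,\gamma)$ *accepted* if $P_{k+1-|I|}$ accepts it. Put $a(u,I)=\beta$ if $(u,I,\beta-1)$ is accepted. Otherwise, use binary search to find a value $a=a(u,I)<\beta$ such that $(u,I,a)$ is rejected and either $a=0$ or $(u,I,a-1)$ is accepted. This does not require acceptance to be monotone in $\gamma$. We have $a(u_0,I_0)=\beta$.

The function $a$ satisfies (1) whenever $I'\subsetneq I$. Otherwise, the accepted claim $(u,I,a(u,I)-1)$ would imply the rejected claim $(v,I',a(v,I'))$, although the latter is tested by a later circuit. Similarly, $a(w,\{r\})\le d(w,r)$ for all $w$, since $P_{k+1}$ rejects $(r,\{r\},0)$.

Finally, set

$$h(u,I)=\max_{w\in V}\bigl(a(w,I)-d(u,w)\bigr).$$

Then $h\ge a\ge0$ and $h(r,\{r\})=0$. For $I'=I$, (1) follows from the triangle inequality. For $I'\subsetneq I$, we have $l^*(v,(I\setminus I')\cup\{w\})\le l^*(v,(I\setminus I')\cup\{u\})+d(u,w)$, so (1) for $h$ follows from (1) for $a$. ∎

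It suffices to match a heuristic on the tuples that one run sees.

**Lemma 13.** *For every admissible $h$, there is a set $G$ of at most $k+\mathrm{it}(h)(\mathrm{it}(h)+|V|)$ tuples with the following property. If $h'$ is consistent and $h'(u,R\setminus J)\ge h(u,R\setminus J)$ for all $(u,J)\in G$, then $\mathrm{it}(h')\le\mathrm{it}(h)$.*

*Proof.* Take a *reference run* with $h$ that removes the goal only when all other keys in the queue are larger. Let $G$ contain the tuples that ever enter its queue.

Consider any run with $h'$. By Proposition 2, it removes only keys of at most $\mathrm{csmt}(\mathcal I)$. We show by induction that a non-goal tuple it expands with cost $l$ is expanded in the reference run with cost at most $l$.

Such a tuple is initial or received its cost from previously expanded tuples. So it enters the reference queue with cost at most $l$ and belongs to $G$. Its key there is at most $\mathrm{csmt}(\mathcal I)$, so it is removed before the goal. The run with $h'$ expands no tuple twice, which proves the bound. ∎

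### 3.5 The dichotomy

**Definition 14.** A *separating family* is a sequence of instances with $k\to\infty$ terminals, $O(k)$ edges, and costs in $O(k^3)$, together with a function $s(k)=k^{\omega(1)}$, such that for every root, tie-breaking, and pruning:

- DS\* needs at most $4k$ iterations with some admissible heuristic of polynomial size, and
- DS needs at least $2^{k-\sqrt k-1}$ iterations with every consistent heuristic of size at most $s(k)$.

**Theorem 15 (main result).** *The following are equivalent.*

1. *SI holds.*
2. *For every instance, root, and admissible heuristic $h$, there is a consistent heuristic $h'$ of size polynomial in $|\mathcal I|+\mathrm{it}(h)$ with $\mathrm{it}(h')\le\mathrm{it}(h)$.*
3. *There is no separating family.*

*Proof.* Assume 1. For each $(u,J)$ in the set $G$ of Lemma 13, apply Lemma 12 to $(u,R\setminus J)$ with $\beta=h(u,R\setminus J)$. The maximum of the resulting heuristics proves 2. Clearly, 2 implies 3.

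Assume that SI fails. Then there are unsatisfiable chains $\Gamma_i$ of growing length with no interpolant of size $|\Gamma_i|^i$. Take the networks of their encodings from Lemma 7. Lemmas 9 and 10 give the bound of $4k$ iterations. By Lemma 11, a consistent heuristic of size $s$ that beats the exponential bound yields an interpolant of size $(s+1)k^{O(1)}$. Since $k$ is polynomially related to $|\Gamma_i|$, this forces $s\ge k^{\Omega(i)}$ for large $i$. So these instances form a separating family. ∎

For uniform heuristics, a worst-case assumption about P suffices. The assumption below follows from $\mathrm P\ne\mathrm{NP}\cap\mathrm{coNP}$, and also from $\mathrm P\ne\mathrm{UP}$ [11].

**Theorem 16.** *Suppose two disjoint sets in NP are not separated by any set in P. Then there is a polynomial-time constructible sequence of instances such that, for every root, tie-breaking, and pruning:*

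- *one polynomial-time heuristic, admissible on all STP instances, lets DS\* solve each of them in at most $4k$ iterations, and*
- *with every polynomial-time consistent heuristic, DS needs at least $2^{k-\sqrt k-1}$ iterations on infinitely many of them.*

*Proof.* Let $\mathcal I_n$ be the instance built from the chain of Example 4 for inputs of length $n$. These instances can be recognized in polynomial time. The admissible heuristic is $h_{T^*}$ on them and 0 elsewhere.

Suppose a polynomial-time consistent heuristic beats the bound, for some root, on all but finitely many $\mathcal I_n$. Given an input $x$ of length $n$, try all roots until Lemma 11 gives $P_0=1$, and output $P_1(x)$. With finitely many exceptions, which we store in a table, this separates the two sets in polynomial time. ∎

## 4 The Lower Bounds of a Solver

The solver of [9] has a solving module, which uses dual ascent, and a preprocessing module, which uses reduction tests. We now ask which of these two kinds of reasoning can be made consistent.

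### 4.1 Solving Module

Replace each edge by two opposite arcs, and let $\delta^-(W)$ be the arcs entering $W$. For $X\subseteq V$ and an integer budget $\gamma$, the *plain directed cut formulation* has integer arc variables $z$ and the constraints

$$z\ge0,\qquad z(\delta^-(W))\ge[W\cap X\ne\emptyset]\quad(W\subseteq V\setminus\{r\}),\qquad-\sigma z\ge-\gamma.\tag{5}$$

It has no upper bounds on variables and no degree constraints.

**Definition 17.** A *certificate* for $l^*(u,I)\ge\beta$ is a binary tree whose nodes hold lists of inequalities. It starts with $X=I\cup\{u\}$ and $\gamma=\beta-1$, and nodes inherit the inequalities of their ancestors. Four steps are available.

- *Axiom:* add an inequality from (5).
- *Cut:* from inequalities $a_iz\ge b_i$ and rationals $\lambda_i\ge0$ with $a=\sum_i\lambda_ia_i$ integral, add $az\ge\lceil\sum_i\lambda_ib_i\rceil$.
- *Branch on an arc $e$:* the left child gets $-z_e\ge0$ and the right child gets $z_e\ge1$.
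- *Branch on a vertex $w$:* the left child gets $-z(\delta^-(\{w\}))\ge0$, and the right child adds $w$ to $X$.

Every leaf ends with an inequality $0\ge b$, where $b>0$.

**Theorem 18.** *A certificate for $l^*(u_0,I_0)\ge\beta\ge1$ yields a consistent heuristic $h$ with $h(u_0,I_0)=\beta$, computable in time polynomial in $|\mathcal I|$ and the length of the certificate. Consequently, if all values of a heuristic $g$ have certificates of length at most $s$, some consistent $h'$ of size polynomial in $|\mathcal I|+s+\mathrm{it}(g)$ has $\mathrm{it}(h')\le\mathrm{it}(g)$.*

**Listing 1:** Replay$(\nu,X,\gamma)$, for a node $\nu$ of a certificate

> 1. Recompute the right-hand sides of the axioms and cuts at $\nu$. Keep all left-hand sides and multipliers.
> 2. If $\nu$ is a leaf ending in $0\ge b$, return $[b>0]$.
> 3. Set $\rho\leftarrow$ Replay(left child, $X,\gamma$).
> 4. If $\nu$ branches on an arc $e$, give the right child $z_e\ge\rho$.
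> 5. If $\nu$ branches on a vertex $w$ and $\rho=1$, add $w$ to $X$ for the right child.
> 6. Return Replay(right child, $X,\gamma$).

*Proof.* Let $F$ be a tree in the network containing a vertex $v$, and let $\xi$ be the incidence vector of its arcs directed away from $v$. Compare two replays of a node, with parameters $(X,\gamma)$ and $(X',\gamma')$. Suppose that

- (i) $v\in X'$, $X\subseteq X'\cup V(F)$, and $\gamma'\le\gamma-c(F)$, and
- (ii) for each inherited inequality with left-hand side $az$, the two right-hand sides satisfy $b'\ge b-a\xi$.

We show by induction on the certificate that if the first replay returns 1, so does the second.

Axioms satisfy the relation in (ii). In particular, a set $W$ that meets $X$ but not $X'$ contains a vertex of $F$ but not $v$, so $\xi$ enters it. Cuts preserve the relation because $a\xi$ is an integer. At a leaf, $a=0$ and hence $b'\ge b$.

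At a branch, suppose first that $\xi$ vanishes on the arc $e$, or on the arcs entering $w$, respectively. Then (i) and (ii) hold for the left child. Hence $\rho'\ge\rho$, and they also hold for the right child. Otherwise, $\xi_e=1$ or $w\in V(F)$, respectively. Then they hold for the right child whatever $\rho$ and $\rho'$ are. This completes the induction.

Define $h(u,I)$ as the least $\gamma\in\{0,\dots,\beta-1\}$ for which the replay of the whole certificate on $(I\cup\{u\},\gamma)$ returns 0, or as $\beta$ if there is none. Taking $F=\{u\}$ shows that the outcome is monotone in $\gamma$. Thus $h(u_0,I_0)=\beta$, and binary search computes $h$. Each step increases the bit length of the right-hand sides by at most a polynomial amount, so this takes polynomial time.

For $X=\{r\}$ and $\gamma=0$, all right-hand sides remain 0, so $h(r,\{r\})=0$. For (1), let $F$ be a cheapest tree containing $(I\setminus I')\cup\{u,v\}$. If $h(u,I)>h(v,I')+c(F)$, the replay on $(I\cup\{u\},\,h(v,I')+c(F))$ returns 1. Then so does the replay on $(I'\cup\{v\},\,h(v,I'))$. Since $h(v,I')<\beta$, this contradicts the definition of $h$.

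The last statement follows from Lemma 13 by taking a maximum. ∎

**Example 19.** A run of dual ascent gives a certificate with a single cut. Its multipliers are the dual values, the reduced costs, and 1 for the budget. Deleting an arc because of its reduced cost is a branch whose right child is a leaf.

For dual ascent itself, there is even a uniform replacement. Adding $\xi$ to a fractional solution for $X'$ gives one for $X$. Hence the rounded-up optimum of the linear relaxation is consistent, and it dominates dual ascent.

### 4.2 Preprocessing Module

Many reduction tests list the ways in which a tree can behave on a few edges and show that each can be improved. We consider a generic form of this idea, with propagation of conflicts. It is not one of the tests implemented in [9].

**Definition 20.** A *pattern* labels at most $\kappa$ edges as *in* or *out*. Let $F$ be its in-edges, and let $W$ be any set of vertices all of whose edges are labeled. *Local reduction of order $\kappa$* repeatedly discards a pattern in these cases:

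- **(T1)** $W$ is a component of $(V,F)$ that contains some but not all terminals.
- **(T2)** Some edge set cheaper than $F$ connects every two vertices outside $W$ that $F$ connects, and connects each terminal in $W$ to a vertex outside $W$ that is incident with $F$.
- **(T3)** The pattern extends a discarded pattern, or both of its extensions by some edge are discarded.

When no further pattern can be discarded, it deletes every edge $e$ whose pattern "$e$ is in" is discarded.

**Proposition 21.** *For fixed $\kappa$, local reduction runs in polynomial time and deletes no edge of any SMT.*

*Proof.* There are polynomially many patterns. Test (T2) asks for a cheapest forest on $O(\kappa)$ specified vertices, which we find by enumerating their partitions and applying [5].

No SMT $T$ agrees with a discarded pattern. This is clear for (T1) and (T3). For (T2), replace $F$ by the cheaper set. Every edge of $T$ touching $W$ lies in $F$, so the vertices of $T$ outside $W$ stay connected. The terminals in $W$ are attached to them, which contradicts minimality. ∎

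Define a heuristic $h_{\mathrm{red}}$ as follows. Run local reduction. If the remaining edges form a tree $T$ with maximum degree at most three and leaf set $R$, then $T$ is the unique SMT, and we use $h_T$. Otherwise, we use 0. This heuristic runs in polynomial time and is admissible on every instance.

An *extended resolution* refutation introduces variables for the gates of a circuit and then applies resolution. It is polynomially equivalent to extended Frege [4]. The system has *feasible interpolation* if every unsatisfiable chain with $L=2$ has an interpolant of size polynomial in the chain and its shortest refutation. This fails unless polynomial-size circuits can break RSA [17] and factor Blum integers [3].

**Theorem 22** (⋆, proof in the appendix)**.** *There is a constant $\kappa$ with the following property. If extended resolution does not have feasible interpolation, there is a separating family on which local reduction of order $\kappa$ leaves exactly the SMT. In particular, its admissible heuristic can be taken to be $h_{\mathrm{red}}$.*

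*Proof (Idea).* We add the gates of a refutation to the encoding and allow each gate to be idle. An exchange shows that no gate is idle in an SMT, after which propagation carries out the refutation. With idle gates, the argument of Lemma 11 still applies. ∎

A solver that applies local reduction first solves these instances outright. The theorem shows that what it learns cannot be expressed by a small consistent heuristic on the original network.

## 5 Conclusion and Future Work

We determined when admissible heuristics are more powerful than consistent ones for the Dijkstra-Steiner algorithm. For circuits and search without pruning, there is either a polynomial simulation or a gap of $4k$ against $2^{k-o(k)}$ iterations, and sequence interpolation decides which. Under standard assumptions the gap occurs, and it survives pruning. It cannot come from branch-and-cut on the plain directed cut formulation, but under a cryptographic assumption it does come from local exchange arguments.

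Our instances are designed for the worst case, and we do not know whether the gap occurs on planar or grid networks. It also remains open whether the bottleneck Steiner distance test, or cuts derived from degree constraints, can be made consistent.

## Appendix: Proof of Theorem 22

Fix a chain $\Gamma$ and an extended resolution refutation of it, with gates of fan-in at most two. Below, *bounded* means bounded by an absolute constant.

**Making the refutation local.** We first arrange, in the standard way, that every inference involves a bounded number of variables. List all literals as $\ell_1,\dots,\ell_m$. For each clause $K$ of the refutation, add gates $e_{K,0}=0,e_{K,1},\dots,e_{K,m}$. Here $e_{K,i}=e_{K,i-1}\vee\ell_i$ if $\ell_i\in K$, and $e_{K,i}=e_{K,i-1}$ otherwise. Derive the following statements by induction on $i$.

- If $K$ belongs to $\Gamma$ or defines a gate, then $e_{K,i}$ holds or one of the at most three literals of $K$ after $\ell_i$ holds.
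- If $K$ is the resolvent of $K_1\ni y$ and $K_2\ni\neg y$, then $e_{K_1,i}\to e_{K,i}\vee y$ and $e_{K_2,i}\to e_{K,i}\vee\neg y$.
- If $K$ is empty, then $\neg e_{K,i}$.

The first two items give $e_{K,m}$ for each clause in turn, and the third gives a contradiction. Each step involves at most six variables.

**The encoding.** By inserting identity gates, we may assume that each variable of $\Gamma$ feeds the circuit through one wire and that each gate has at most two outgoing wires. We omit gates without wires. Attach the circuit to the graph of Lemma 7, giving the new wire of each variable to one of its equality nodes. A gate permits the assignments in which its outgoing wires carry the value it computes.

Create elements and members as in Lemma 7, and *mark* the members of gates. Add two kinds of unmarked members:

- the singletons $\{\omega^0\}$ and $\{\omega^1\}$ for each new wire $\omega$, and
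- for each gate $q$, the *idle* member $\{q\}\cup\{\omega^0,\omega^1\mid\omega\text{ leaves }q\}$.

Then add the padding as before. A partition into members would still satisfy $\Gamma$, so (S1) and (S2) hold.

For (S3), the idle members are pairwise disjoint, and we include them in every $U_j$. If a new wire leaves an equality node in layer $j$, we include both of its elements in $U_j,\dots,U_L$. In step $j$, the member of that node covers one of them and a singleton covers the other. Thus we have an encoding of $\Gamma$, with $k$ polynomial in the chain and the refutation.

**What local reduction derives.** View edges as Boolean variables. Call a statement about a bounded number of edges *derived* if all patterns on these edges that violate it are discarded. By (T3), a logical consequence of derived statements is derived whenever premises and conclusion together involve at most $\kappa$ edges. Every inference below involves a bounded number, so one constant $\kappa$ suffices.

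Terminals and the vertices $v_S$ have bounded degree. The arguments of Lemma 9 are therefore instances of the tests:

- (E1) follows from (T1) for an isolated terminal and from (T2) with $W=\emptyset$.
- (E2) follows from (E1), from (T1) for a star cut off at $v_S$, and from (T2) with $W=\{v_S\}$.
- (E3), for one leg and one member $S$, follows from (E1) and (E2) if the leg belongs to a terminal in $S$. Otherwise, we also use (T2) with $W=S\cup\{v_S\}$.

Fix a member $S_0\ne\{t_k\}$. We derive all further statements under the premise that $S_0$ is used, which adds one edge to each. By (E3), no leg is present. By (E1) and (E2), each element lies in exactly one used member.

**No gate is idle.** Proceed in topological order. Suppose all earlier gates use marked members and the idle member of $q$ is used. For each wire $\omega$ entering $q$, the member used by its tail contains exactly one element $\omega^{a(\omega)}$. The other element can only be covered by its singleton.

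These singletons and the idle member have the same union as the marked member of $q$ for the inputs $a$, together with one singleton for each outgoing wire. Both families are disjoint, and the second connects this union to the hub for one unit less. So (T2) applies, with $W$ consisting of the vertices $v_S$ of the first family. Hence it is derived that $q$ uses a marked member.

**Running the refutation.** Every node now selects a permitted assignment, which is a function of a bounded number of edges. The two ends of each wire agree, because used members are disjoint. One wire at a time, we derive that all equality nodes of a variable have the same value, and likewise for the copies made by identity gates. Thus the clauses of $\Gamma$ and the gate definitions are derived.

Each inference of the local refutation now involves a bounded number of edges, so we derive a contradiction from the premise. Hence "$S_0$ is not used" is derived, and by (E2) all edges at $v_{S_0}$ are deleted. This holds for every $S_0\ne\{t_k\}$. By Lemma 9 and Proposition 21, exactly $T^*$ remains, and therefore $h_{\mathrm{red}}=h_{T^*}$.

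**The family.** If extended resolution does not have feasible interpolation, there are chains $\Gamma_i$ with refutations, of growing total length $n_i$, that have no interpolant of size $n_i^i$. Apply the construction to them. Lemma 10 gives at most $4k$ iterations with $h_{\mathrm{red}}$. As in the proof of Theorem 15, Lemma 11 shows that every consistent heuristic achieving fewer than $2^{k-\sqrt k-1}$ iterations has size $k^{\omega(1)}$. ∎
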